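# A note on Goodness-of-Fit Testing under an Unknown Warping: Separation Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test "$f=0$" in the random design model $Y=f(X)+\varepsilon$, with $(X,Y)\in[0,1]^d\times[-1,1]$, against alternatives $f(x)=h(W_1(x_1),\dots,W_d(x_d))$. Here $h$ has Besov smoothness $s$, and the $W_l$ are arbitrary unknown nondecreasing maps. Put $\rho_r=n^{-(2s+r)/(4s+d+3r)}$, so that $\rho_0$ is the classical $L^2$ separation rate. For $s>d/2$, and up to logarithmic factors, we show that the minimax rate is $\rho_1$ and that a test running in nearly linear time attains the slower rate $\rho_d$. Improving on $\rho_d$ by a power of $n$ in polynomial time would refute the planted clique conjecture when $d=2$, and its hypergraph version when $d\ge3$. Both tests have finite sample validity and adapt to $s$. For $d=1$ we find the minimax and adaptive rates up to constants. For $s\le d/2$ no test is uniformly consistent.

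*Keywords:* Nonparametric Regression; Random Design; Warping; Adaptive Test; Separation Rates; Planted Clique.

## 1 Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a vector $(X,Y)\in[0,1]^d\times[-1,1]$ satisfying
$$Y=f(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0.$$
The design law $G_X$ has a density $g$ with $0<g_-\le g\le g_+$. The conditional law of $\varepsilon$ is unknown and may vary with $X$. We test $\mathsf H_0:f=0$. A bounded null function $f_0$ is handled by subtracting it and rescaling, in which case our assumptions concern $f-f_0$.

For $d=1$, Brutti [6] combined the multiple test of Fromont and Laurent [11] with the warped wavelets of Kerkyacharian and Picard [14]. His alternatives are the functions $h\circ G_X$, with $h$ in a Besov ball and $G_X$ the known design distribution function. Over these he obtains the rate $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$, which is Spokoiny's adaptive rate [22].

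Thus the signal is assumed smooth on one particular scale for the covariate, and that scale is dictated by the sampling scheme. We ask what happens when the signal is smooth on *some* scale for each covariate, and these scales are unknown. The resulting class is unchanged by monotone recoding of the covariates.

When the scales are fixed, the multivariate rate is $n^{-2s/(4s+d)}$; see Guerre and Lavergne [12] and Ingster and Sapatinas [13]. The closest univariate result is that of Lepski and Spokoiny [16]. Over $B^s_{p,q}$ with $p<2$ and $sp>1$, they obtain $n^{-2s'/(4s'+1)}$ with $s'=s-\frac1{2p}+\frac14$. Our exponent for $d=1$ is the formal value of theirs at $p=1/s$, and our univariate proof follows their thresholding scheme.

For $d\ge2$ the problem turns out to be governed by sparse submatrix detection, studied in [8, 15] and, with smooth signals as entries, in [7]. Ma and Wu [18] found a computational barrier for submatrix detection, which was extended to general entry laws in [5]. Related barriers occur in isotonic models with unknown permutations [9, 21], and [9] also proceeds by locating a submatrix inside each alternative. Our model has a fixed number of covariates and assumes neither sparsity nor a permutation. To our knowledge, neither its separation rates nor its computational barrier have been identified before.

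Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Write $\|\cdot\|$ for the Lebesgue $L^2$ norm, which is equivalent to that of $L^2(G_X)$. A test $\mathsf T$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every law with $f=0$. Its *separation rate* $\rho(\mathsf T,\mathcal F,\beta)$ is the infimum of those $\rho$ for which it accepts with probability at most $\beta$ under every law with $f\in\mathcal F$ and $\|f\|\ge\rho$. Our tests do not use $G_X$, while our lower bounds allow it to be known. Constants $c,C$ may depend on $d,s,R,g_\pm,\alpha,\beta$, where $R$ is the radius introduced below.

Section 2 presents the tests, their power, their separation rates and the computational barrier. Section 3 contains some comments, and Section 4 the proofs.

## 2 Two Goodness-of-Fit Tests

For $\mathbf j\in\{0,1,\dots\}^d$, cut the $l$-th axis into $2^{j_l}$ equal intervals. This gives a grid $\mathcal D_{\mathbf j}$ of $V_{\mathbf j}=2^{j_1+\dots+j_d}$ cells. Choose between $1$ and $K$ of these intervals on each axis, not necessarily adjacent. The set of all their products is called a *$K$-block*. For $n\ge3$ put
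$$\mathcal J_n=\{\mathbf j:V_{\mathbf j}\le n/\log^2n\},\qquad \bar k=\lceil\log_2n\rceil,\qquad x_n=\log\frac{(\bar k+2)|\mathcal J_n|}{\alpha}\asymp\log\log n.$$

Split the data into three subsamples of size $\lfloor n/3\rfloor$. For a cell $I$, let $A_I$ be the sum of the responses from the first subsample whose covariates fall in $I$, divided by the square root of their number, with $0/0=0$. Define $A_I'$ and $A_I''$ likewise from the other two subsamples. For $S\subset\mathcal D_{\mathbf j}$ and $x\ge1$, set
$$U(S)=\sum_{I\in S}A_IA_I',\qquad \varphi(S,x)=\mathbf 1\big\{U(S)>2\sqrt{|S|x}+2x\big\}.$$
The third subsample is used to screen cells:
$$\widehat S_{\mathbf j,k}=\{I\in\mathcal D_{\mathbf j}:|A_I''|\ge\sqrt{8k}\}.$$
We consider two multiple tests.

- $\mathsf T^{\rm fast}$ rejects if $\varphi(\widehat S_{\mathbf j,k},x_n)=1$ for some $\mathbf j\in\mathcal J_n$ and $k\in\{0,\dots,\bar k\}$. It takes $O(n\log^dn)$ arithmetic operations.
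- $\mathsf T^{\rm scan}$ rejects if $\mathsf T^{\rm fast}$ does, or if $\varphi(S,x_n+K\log(2n))=1$ for some $K\le n$ and some $K$-block $S$ of a grid with $\mathbf j\in\mathcal J_n$.

### 2.1 Power of the Tests

Let $\bar f_I=\mathbb E(f(X)\mid X\in I)$, and define the *energy* of a set of cells by
$$\mathcal E(S)=n\sum_{I\in S}\operatorname{vol}(I)\,\bar f_I^{\,2}.$$

**Theorem 2.1.** *Under $\mathsf H_0$, each of $\varphi(S,x)$ and $\varphi(\widehat S_{\mathbf j,k},x)$ rejects with probability at most $e^{-x}$. The tests $\mathsf T^{\rm fast}$ and $\mathsf T^{\rm scan}$ have level $\alpha$ for every $n\ge3$.*

*Moreover, there is $C_0=C_0(\beta,g_\pm)$ such that the following holds for large $n$, all $\mathbf j\in\mathcal J_n$, $x\ge1$, integers $k\ge0$ and nonrandom $S\subset\mathcal D_{\mathbf j}$.*

*(a) If $\mathcal E(S)\ge C_0(\sqrt{|S|x}+x)$, then $\varphi(S,x)$ has power at least $1-\beta$.*

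*(b) If every cell of $S$ has energy at least $C_0k$, and $\mathcal E(S)\ge C_0(\sqrt{V_{\mathbf j}e^{-k}x}+x)$, then $\varphi(\widehat S_{\mathbf j,k},x)$ has power at least $1-\beta$.*

### 2.2 Uniform Separation Rates

Let $s,R>0$ and $m=\lfloor\max(s,d/2)\rfloor+1$. Let $\omega_m(h,t)$ be the $L^2$ modulus of smoothness of order $m$ on $[0,1]^d$. Define
$$\mathcal A^s(R)=\{h\in C([0,1]^d):\ |h|\le1,\ \ \omega_m(h,t)\le Rt^s\text{ for }0<t\le1\}.$$
This is a bounded ball of $B^s_{2,\infty}$, the space that [6] describes through wavelets. A *warp* is a map $W(x)=(W_1(x_1),\dots,W_d(x_d))$ with each $W_l:[0,1]\to[0,1]$ nondecreasing. Our alternatives form the class
$$\mathcal W^s(R)=\{h\circ W:\ h\in\mathcal A^s(R),\ W\text{ a warp}\}.$$

The main step is to show that every such function carries a polylogarithmic fraction of its squared norm on a block.

**Lemma 2.2.** *Let $s>d/2$ and let $n$ be large. Suppose that $f=h\circ W\in\mathcal W^s(R)$ and $\|f\|^2\ge1/n$. Then there are an integer $K$, a $K$-block $S$ of some grid $\mathcal D_{\mathbf j}$, a number $a>0$ and $B$ cells of $S$ with the following properties. On each of the $B$ cells, either $f\ge a$ or $f\le-a$, and*
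$$Ba^2\le CK^{d-2s},\qquad \frac{Ba^2}{V_{\mathbf j}}\ge\frac{c\,\|f\|^2}{(\log n)^{d+2}}.\tag{1}$$
*The block belongs to a list of at most $C(\log n)^{d+1}$ blocks that depends on $W$ but not on $h$.*

For $r=0,\dots,d$, put
$$\rho_r=n^{-\frac{2s+r}{4s+d+3r}}.$$
When $s>d/2$, each $\rho_{r+1}$ exceeds $\rho_r$ by a positive power of $n$.

**Theorem 2.3.** *Let $s>d/2$, let $n$ be large, and put $\lambda_n=(\log n)^{(d+3)/2}$.*

*(i) $\rho(\mathsf T^{\rm scan},\mathcal W^s(R),\beta)\le C\lambda_n\rho_1$, and every level-$\alpha$ test has $\rho(\mathsf T,\mathcal W^s(R),\beta)\ge c\rho_1$.*

*(ii) $\rho(\mathsf T^{\rm fast},\mathcal W^s(R),\beta)\le C\lambda_n\rho_d$.*

*(iii) For each warp $W$, some level-$\alpha$ test depending on $W,s,R$ has separation rate at most $C\lambda_n\rho_0$ over $\{h\circ W:h\in\mathcal A^s(R)\}$.*

*If instead $s\le d/2$, then $\rho(\mathsf T,\mathcal W^s(R),\beta)\ge c$ for every $n$ and every level-$\alpha$ test.*

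In the univariate setting of [6], the logarithmic factors can be determined.

**Theorem 2.4.** *Let $d=1$, $s>1/2$, and let $n$ be large. The minimax separation rate over $\mathcal W^s(R)$ is of exact order $n^{-(2s+1)/(4s+4)}$, and*
$$\rho(\mathsf T^{\rm fast},\mathcal W^s(R),\beta)\le C\,n^{-\frac{2s+1}{4s+4}}(\log\log n)^{\frac1{4s+4}}.\tag{2}$$
*For $1/2<s_1<s_2$ there is $c>0$ such that no level-$\alpha$ test satisfies (2), with $c$ in place of $C$, for all $s\in[s_1,s_2]$.*

**Remark.**

- By (iii), the loss from $\rho_0$ to $\rho_1$ is caused by not knowing the warp. A known warp, however irregular, costs at most logarithms.
- All our lower bounds persist if the $W_l$ must be $C^\infty$ diffeomorphisms. Indeed, every warp is an almost everywhere limit of such maps and $h$ is continuous. The laws $\mathsf P_f$ used in Section 4.2 depend continuously on $f\in L^2$ in total variation.

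### 2.3 A Computational Barrier

In the problem $\mathrm{PC}_r(\gamma)$ one observes an $r$-uniform hypergraph on $\nu$ vertices. Under the null, hyperedges appear independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly random set of $\lceil\nu^\gamma\rceil$ vertices are then added.

It is conjectured that, for $\gamma<1/2$, no randomized polynomial-time algorithm has error probabilities whose sum is asymptotically at most $1/2$ [17]. For $r=2$ this is the planted clique conjecture. The next statement is an unconditional reduction. In it, tests read the covariates through their binary digits.

**Theorem 2.5.** *Let $2\le r\le d$, $s>d/2$ and $\epsilon>0$, and let the design be uniform. Suppose that a randomized polynomial-time test of level $\alpha$ satisfies*
$$\rho(\mathsf T,\mathcal W^s(R),\beta)\le n^{-\epsilon}\rho_r$$
*for all large $n$. Then, for some $\gamma<1/2$, $\mathrm{PC}_r(\gamma)$ can be solved in randomized polynomial time with error probabilities at most $\alpha+o(1)$ and $\beta+o(1)$.*

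Take $\alpha+\beta\le1/2$. The ordinary planted clique conjecture then rules out efficient minimax tests for every $d\ge2$ and every $s>d/2$. The conjecture for $r=d$ implies that $\mathsf T^{\rm fast}$ has the best exponent available in polynomial time.

For example, let $d=s=2$. Up to logarithms, the rate is $n^{-2/5}$ with a known warp, $n^{-5/13}$ with an unknown warp, and $n^{-3/8}$ with an unknown warp in polynomial time.

## 3 Discussion

For an unknown design, [6] suggests warping with the empirical distribution function. The resulting test of "$f=0$" sees only the ranks of the covariates, and Theorem 2.3 limits every such test. Let $X$ be uniform and let $W$ be a diffeomorphic warp. The sample $(W(X_i),Y_i)$ has the same coordinatewise ranks as the original one. Its regression function is $h$, whose norm under the new design is $\|h\circ W\|$. Hence no rank test beats $\rho_1$ in the design norm uniformly over smooth positive design densities, even on the unwarped ball $\mathcal A^s(R)$.

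Two points remain open. For $d\ge2$ we have not determined the logarithmic factors. For $d\ge3$, the ordinary planted clique conjecture gives us the barrier $\rho_2$, and we reach $\rho_d$ only under the hypergraph conjecture.

## 4 Proofs for Section 2

### 4.1 Proof of Theorem 2.1

Fix a grid and condition on the cell labels of all observations. The variables $A_I,A_I',A_I''$ are then independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1$. Their means $\mu_I,\mu_I',\mu_I''$ equal $\bar f_I$ times the square roots of the corresponding counts.

**• Control of the level.** Under $\mathsf H_0$, for $0\le t\le1/2$,
$$\mathbb Ee^{tA_IA_I'}\le\mathbb Ee^{t^2A_I^2/2}\le(1-t^2)^{-1/2}\le e^{t^2}.$$
Chernoff's bound with $t=\min(1/2,\sqrt{x/|S|})$ gives rejection probability at most $e^{-x}$. For $\widehat S_{\mathbf j,k}$, condition also on the third subsample. A grid has at most $V_{\mathbf j}^K\le n^K$ distinct $K$-blocks, so the total level is at most
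$$|\mathcal J_n|e^{-x_n}\Big(\bar k+1+\sum_{K\ge1}2^{-K}\Big)=\alpha.$$

**• Control of $U(S)$.** Every expected count is at least $c\log^2n$. For large $n$, outside an event of probability $\beta/4$, all counts lie between $1/2$ and $3/2$ times their expectations. Fix such labels. The three means of a cell have the same sign, and their squares are comparable to its energy. Therefore
$$\mathbb EU(S)\ge c\,\mathcal E(S),\qquad \operatorname{Var}U(S)\le|S|+C\mathcal E(S).$$
By Chebyshev's inequality there is $C_1$ such that $\varphi(S,x)$ accepts with conditional probability at most $\beta/4$ whenever
$$\mathcal E(S)\ge C_1(\sqrt{|S|x}+x).\tag{3}$$
This also applies to sets determined by the third subsample. It proves (a). It proves (b) for $k=0$ as well, since $\widehat S_{\mathbf j,0}=\mathcal D_{\mathbf j}$.

**• Control of the screening.** Let $k\ge1$ and $\widehat S=\widehat S_{\mathbf j,k}$. A cell of $S$ has $|\mu_I''|\ge c\sqrt{C_0k}$. For large $C_0$ it is therefore missed with probability at most $\beta/8$. By Markov's inequality, $\mathcal E(\widehat S)\ge\mathcal E(S)/2$ except with probability $\beta/4$.

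A cell with $|\mu_I''|\le\sqrt{2k}$ is selected with probability at most $2e^{-k}$. Every other cell has energy at least $c$. Hence, except with probability $\beta/4$,
$$|\widehat S|\le C\{V_{\mathbf j}e^{-k}+\mathcal E(\widehat S)\}.$$

**• Conclusion.** On these events,
$$C_1\Big(\sqrt{|\widehat S|x}+x\Big)\le\tfrac12\mathcal E(\widehat S)+C'\Big(\sqrt{V_{\mathbf j}e^{-k}x}+x\Big),$$
where $C'$ does not depend on $C_0$. If $C_0\ge4C'$, then $\widehat S$ satisfies (3). The four exceptional probabilities add up to $\beta$. ∎

### 4.2 Proof of Theorem 2.3

**• Upper bounds.** For $r\in\{0,1,d\}$ put $E_r=n\rho_r^2$ and $K_r=n^{2/(4s+d+3r)}$. Then
$$E_r^2=K_r^{d+r},\qquad E_r^3=nK_r^{d-2s}.$$
Suppose that $\|f\|$ exceeds a large multiple of $\lambda_n\rho_r$, and apply Lemma 2.2, which is proved in Section 4.5. The $B$ cells have total energy at least
$$E:=nBa^2/V_{\mathbf j}\ge C'E_r\log n,$$
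where $C'$ is as large as we wish. By (1), $V_{\mathbf j}\le CnK^{d-2s}/E$. In particular $\mathbf j\in\mathcal J_n$ for large $n$, and
$$K\ge K_r\quad\Longrightarrow\quad V_{\mathbf j}\le CE_r^2.\tag{4}$$

For (i) take $r=1$, and for (ii) take $r=d$. There are three cases.

1. If $K\ge K_r$, then (4) and Theorem 2.1(b) with $k=0$ show that both tests have power at least $1-\beta$.
2. In (i), if $K<K_1$, then $\mathsf T^{\rm scan}$ examines $S$ with $x\le CK\log n$. Since $|S|\le K^d$, we have $\sqrt{|S|x}+x\le CE_1\log n$, and Theorem 2.1(a) applies.
3. In (ii), if $K<K_d$, then $B\le K^d\le E_d$. Each of the $B$ cells has energy at least $E/B\ge C'\log n$. Since $V_{\mathbf j}e^{-\bar k}\le1$, Theorem 2.1(b) applies with $k=\bar k$.

For (iii) take $r=0$, and run $\varphi(S,x)$ over the list in Lemma 2.2. A choice $x=O(\log\log n)$ gives level $\alpha$. By (4), $|S|\le\min(V_{\mathbf j},K^d)\le CE_0^2$, so Theorem 2.1(a) applies.

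**• Tools for the lower bounds.** Let $\mathsf P_f$ be the law of the sample when $Y\in\{-1,1\}$ has conditional mean $f(X)$. One observation has likelihood ratio $1+yf(x)$ with respect to $f=0$. If $f,f'$ are independent draws from a prior, then
$$1+\chi^2(\mathbb E\mathsf P_f,\mathsf P_0)=\mathbb E\Big(1+\int ff'g\Big)^n\le\mathbb E\exp\Big(n\int ff'g\Big).\tag{5}$$
Under the mixture, a level-$\alpha$ test accepts with probability at least $1-\alpha-\sqrt{\chi^2}$. It therefore suffices to make (5) close to $1$ with a prior that lies in the alternative with probability tending to one.

**Lemma 4.1.** *There is $c_0=c_0(m,d,R)\in(0,1)$ with the following property. Choose at most $K$ disjoint intervals on each axis. Let $f$ equal $a$ or $-a$ on each product of these intervals, with arbitrary signs, and vanish elsewhere. If $0<a\le c_0K^{-s}$, then $f\in\mathcal W^s(R)$.*

*Proof.* Take a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ at the centre. With $\xi_{\mathbf i}$ the prescribed signs, put
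$$h(u)=a\sum_{\mathbf i}\xi_{\mathbf i}\,\psi(Ku-\mathbf i+\mathbf 1).$$
Then $\omega_m(h,t)\le Ca\min\{1,(Kt)^m\}\le Cc_0t^s$. Let $W_l$ equal $(i-\frac12)/K$ on the $i$-th chosen interval. At any other point let it equal $i/K$, where $i$ is the number of chosen intervals to the left. Then $f=h\circ W$. ∎

**• Lower bound for $s>d/2$.** Let $K=\lceil K_1\rceil$ and $a=\tau K^{-s}$, with $\tau\le c_0$. Cut the first axis into $K^2$ equal intervals and every other axis into $K$. Activate each of the $K^2$ slabs independently with probability $1/(2K)$. Give the cells of active slabs independent symmetric values $\pm a$, and put $f=0$ elsewhere.

With probability tending to one, between $K/4$ and $K$ slabs are active. In that case $f\in\mathcal W^s(R)$ and $\|f\|^2\ge a^2/(4K)\ge c\tau^2\rho_1^2$.

Each cell has $na^2G_X(I)\le\theta:=g_+na^2K^{-d-1}$, and $K^{d-1}\theta^2\le g_+^2\tau^4$. Thus (5) is at most
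$$\Big[1+\frac{(\cosh\theta)^{K^{d-1}}-1}{4K^2}\Big]^{K^2}\le\exp\Big\{\tfrac14\big(e^{g_+^2\tau^4/2}-1\big)\Big\},$$
which is close to $1$ for small $\tau$.

**• Lower bound for $s\le d/2$.** Take a smooth $\psi$ with values in $[0,1]$, supported in $\{\frac12<|u|_\infty<2\}$ and equal to $1$ where $|u|_\infty=1$. With independent symmetric signs, put $h(u)=a\sum_{k=1}^K\xi_k\psi(4^ku)$. By scaling, and since $m>d/2$,
$$\omega_m(h,t)\le Ca\sum_{k\ge1}4^{-kd/2}\min\{1,(4^kt)^m\}\le Cat^{d/2}.$$
So $h\in\mathcal A^s(R)$ for some $a>0$ not depending on $K$.

Let each $W_l$ equal $4^{i-K-1}$ on the $i$-th of $K$ equal intervals. Then $f=h\circ W$ takes independent values $\pm a$ on $K$ shells that partition the cube, each of volume at most $d/K$. Hence $\|f\|=a$, while (5) is at most $\exp(n^2g_+d/K)$. Let $K\to\infty$. ∎

### 4.3 Proof of Theorem 2.4

From now on, "polynomial" means of degree less than $m$ in each variable. We need a version of the adaptive partition of Birman and Solomyak [3].

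**Lemma 4.2.** *Let $s>d/2$, $h\in\mathcal A^s(R)$ and $0<\eta\le1$. There is a partition $\mathcal P(\eta)$ into dyadic cubes, on each of which $h$ is uniformly within $\eta$ of a polynomial. It has at most $C\eta^{-2}2^{J(d-2s)}$ cubes of side $2^{-J}$. Consequently only levels $J\le C\log(e/\eta)$ occur, and $|\mathcal P(\eta)|\le C\eta^{-d/s}$.*

*Proof.* Let $\Pi_J$ be the orthogonal projection onto piecewise polynomials on the cubes of side $2^{-J}$. Jackson's inequality [10] gives $\|h-\Pi_Jh\|\le C\omega_m(h,2^{-J})\le C2^{-Js}$. For such a cube $Q$, equivalence of norms on polynomials gives
$$e(Q):=\sup_Q|h-\Pi_Jh|\le C\sum_{i\ge J}2^{id/2}\|\Pi_{i+1}h-\Pi_ih\|_{L^2(Q)}.$$
By Minkowski's inequality, $\sum_Qe(Q)^2\le C2^{J(d-2s)}$. Starting from the unit cube, subdivide every cube with $e(Q)>\eta$. Counting the subdivided parents gives the bound at each level. For the total, use also the trivial bound $2^{Jd}$. ∎

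We shall also use the inequality
$$f^2\le4\sum_bb^2\,\mathbf 1\{|f|>b\},\qquad b\in\{\tfrac12,\tfrac14,\dots\}.\tag{6}$$

**• Upper bounds.** Let $d=1$. On each piece of $\mathcal P(b/4)$, with polynomial $P$, the set $\{|P|>3b/4\}$ consists of boundedly many intervals. These cover $\{|h|>b\}$, and on each of them $h>b/2$ or $h<-b/2$. Their preimages under $W$ are intervals. Inside each preimage of positive length, choose a dyadic interval of at least one eighth of that length.

We obtain a family $\mathcal I_b$ of at most $Cb^{-1/s}$ disjoint dyadic intervals, each with $|\bar f_I|\ge b/2$. By (6),
$$n\|f\|^2\le C\sum_b\sum_{I\in\mathcal I_b}nb^2\operatorname{vol}(I).\tag{7}$$

Take $L=1$ when $s$ is known, and $L=\log\log n$ for $\mathsf T^{\rm fast}$. Choose $j_*$ with $2^{j_*}\asymp(nL^{-s})^{1/(s+1)}$, and put $k_j=(j-j_*)_+$. Consider the tests $\varphi(\widehat S_{j,k_j},z_j)$ for $j\in\mathcal J_n$. With $z_j=x_n$ they are components of $\mathsf T^{\rm fast}$. For known $s$, take $z_j=\log(4/\alpha)+|j-j_*|$, so that their maximum has level $\alpha$. In both cases $z_j\le CL(1+|j-j_*|)$.

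Suppose that the combined test has power less than $1-\beta$ at $f$. Let $S_j$ be the set of cells of $\mathcal D_j$ with energy at least $C_0k_j$. We split the terms of (7) into three groups.

1. *Terms with $I\in S_j$, $j\in\mathcal J_n$.* Sum first over $b\le2|\bar f_I|$. By Theorem 2.1(b), the contribution is at most
$$C\sum_j\mathcal E(S_j)\le C\sum_j\Big(\sqrt{2^je^{-k_j}z_j}+z_j\Big)\le C\Big(\sqrt{2^{j_*}L}+\log^2n\Big).$$
2. *Terms with $I\in\mathcal D_j\setminus S_j$, $j\in\mathcal J_n$.* Here $j>j_*$ and $b^2\le4C_0k_j2^j/n$. Since $s>1/2$, summing $Cn2^{-j}b^{2-1/s}$ over these $b$ and $j$ gives at most
$$C\sum_{j>j_*}k_j(n2^{-j})^{1/(2s)}\le C(n2^{-j_*})^{1/(2s)}.$$
3. *Terms from finer grids.* Here $n\operatorname{vol}(I)\le\log^2n$, so the contribution is at most $C\log^2n\sum_bb^{2-1/s}\le C\log^2n$.

Hence $n\|f\|^2\le C(nL)^{1/(2s+2)}$, which proves both upper bounds.

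**• Lower bounds.** For known $s$, use Theorem 2.3(i). For adaptation we mix over resolutions, as in [22]. Let $L=\log\log n$. For $N=2^j$, put $K=\lceil\sqrt{NL}\rceil$ and define $s(j)$ by $K^{2s(j)+2}=nL$. At least $c\log n$ values of $j$ have $s(j)\in[s_1,s_2]$. Draw one of them uniformly.

Cut $[0,1]$ into $N$ intervals of equal $G_X$-mass, and activate each independently with probability $K/(4N)$. On an active interval, let $f$ equal $a$ on one half of the mass and $-a$ on the other, in random order. Put $f=0$ elsewhere. Here $a=\tau\sqrt{N/n}\le\tau K^{-s(j)}$, with $\tau<1$ small.

With probability tending to one, between $K/8$ and $K/2$ intervals are active. Then $f\in\mathcal W^{s(j)}(R)$ by Lemma 4.1, and $\|f\|^2\ge cK/n$. This is the square of the rate in (2) at $s=s(j)$.

Functions drawn at different resolutions are orthogonal in $L^2(G_X)$. At equal resolutions, the right side of (5) is
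$$\Big[1+\frac{K^2}{16N^2}\big(\cosh(\tau^2)-1\big)\Big]^N\le e^{\tau^4L}.$$
Thus $\chi^2\le C(\log n)^{\tau^4-1}\to0$. ∎

### 4.4 Proof of Theorem 2.5

As in [18], we use an off-diagonal part of the adjacency array. We convert its bits by rejection sampling, as in [5].

**• Parameters.** Increasing $s$ slightly and decreasing $\epsilon$, we may assume that $s$ is rational. Fix a rational $\delta\in(0,1)$ with $r\delta<2\epsilon$, and let $\gamma=1/(2+\delta)$. Let $N$ be the largest power of two with $rN\le\nu$, and $K$ the smallest power of two with $K\ge\nu^\gamma$. Let $a\asymp K^{-s}$ be a power of two with $a\le c_0K^{-s}$. Put $n=\lceil K^{(4s+d+3r)/2}\rceil$.

Cut each of the first $r$ axes into $N$ equal intervals, and every other axis into $K$. Each $\mathbf e\in\{1,\dots,N\}^r$ then indexes a *fibre* of $K^{d-r}$ cells. Since $N\asymp K^{2+\delta}$, the expected number $\mu$ of design points in a cell satisfies
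$$\mu\asymp K^{2s-(d-r)/2-r\delta},\qquad K^{d-r}(a^2\mu)^2\asymp K^{-2r\delta}.\tag{8}$$
The first exponent is positive, because $2s>d\ge r$.

Draw uniform points $X_1,\dots,X_n$, generating their digits on demand. With probability $1-o(1)$, no cell holds more than $2\mu$ points. We condition on such a design. Fix $r$ disjoint classes of $N$ vertices. Each $\mathbf e$ specifies a hyperedge with one vertex in each class, and hence one input bit.

**• Control of one fibre.** Let $P$ be the uniform law on sign vectors $y$ indexed by the design points in the fibre. Let $Q$ be the law of these responses when the cells receive independent symmetric means $\pm a$. Then
$$\Lambda(y)=\frac{dQ}{dP}(y)=\prod_I\frac12\Big\{\prod_{X_i\in I}(1+ay_i)+\prod_{X_i\in I}(1-ay_i)\Big\}.$$
This is a dyadic rational that can be computed in polynomial time. Its Walsh coefficient at a set $D$ of indices is $a^{|D|}$ if $D$ has an even number of points in every cell, and zero otherwise.

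Bonami's inequality [4] states that $\|F\|_p^2\le\sum_D(p-1)^{|D|}\widehat F(D)^2$ for $p\ge2$. With $p=3/\delta$, (8) gives
$$\|\Lambda-1\|_{L^p(P)}^2\le\{\cosh(2pa^2\mu)\}^{K^{d-r}}-1=O(K^{-2r\delta}).$$
Consequently
$$\Delta:=\mathbb E_P(\Lambda-2)_+\le\mathbb E_P|\Lambda-1|^p=O(K^{-3r})=o(N^{-r}).$$

Put $w=\min(\Lambda/2,1)$ and draw $y\sim P$ repeatedly. Accept a draw with probability $w(y)$ if the input bit is $1$, and with probability $1-w(y)$ if it is $0$. Call the output laws $Q_1$ and $Q_0$. Since $\mathbb E_Pw=(1-\Delta)/2$,
$$Q\ge(1-\Delta)Q_1,\qquad P=\tfrac{1-\Delta}2Q_1+\tfrac{1+\Delta}2Q_0.$$
So, within total variation $\Delta$, a bit equal to $1$ produces $Q$ and a fair bit produces $P$. Stopping after $n$ draws adds an error of at most $(3/4)^n$.

**• Conclusion.** Generate the responses in all $N^r$ fibres independently in this way, and run $\mathsf T$. The total variation errors add up to $o(1)$. Without a clique, the sample is therefore within $o(1)$ of $\mathsf P_0$.

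A planted clique meets each class in between $cK$ and $K$ vertices with probability $1-o(1)$. Given such a clique, the sample is within $o(1)$ of a mixture of laws $\mathsf P_f$, where $f$ equals $\pm a$ on the cells of a $K$-block and vanishes elsewhere. By Lemma 4.1, $f\in\mathcal W^s(R)$. Finally, since $K\le n$ and $r\delta<2\epsilon$,
$$\|f\|^2\asymp a^2(K/N)^r\asymp\rho_r^2K^{-r\delta}\gg n^{-2\epsilon}\rho_r^2.$$
Hence $\mathsf T$ rejects with probability at least $1-\beta-o(1)$. ∎

### 4.5 Proof of Lemma 2.2

The difficulty is that a warp may send most of the cube close to the zero set of $h$. We need a way of finding large boxes on which a polynomial stays large, whatever the spacing of the points.

**• Peeling.** Let $H\subset\mathbb R$ be finite. Remove $m$ points that maximize the absolute Vandermonde determinant, and call them the first *layer*. Repeat on what remains; the last layer may have fewer than $m$ points. The *depth* of a point is the index of its layer. Repeated peeling of extremal subsets is used for robust coresets in [1].

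Let $q$ be a power of two, to be fixed below, and let $t\ge2q$ be a power of two. If $H$ has more than $t$ layers, sort the $mt$ points of its first $t$ layers and divide them into $q$ consecutive groups of equal size. The convex hulls of the groups are the *windows of order $t$*. They are disjoint nondegenerate intervals.

**Lemma 4.3.** *One can choose $q=q(m,d)$ so that the following holds. For $l\le d$, let $u_l\in H_l$ have depth greater than $t_l$, where $t_l\ge2q$ is a power of two. Let $P$ be a polynomial with $|P(u)|>b>0$. Then, on some product of windows of orders $t_1,\dots,t_d$, $P$ has constant sign and $|P|>b/m^d$.*

*Proof.* The point $u_l$ was still available when each of the first $t_l$ layers was chosen. By maximality, the Lagrange basis polynomials of any such layer have absolute value at most $1$ at $u_l$.

Choose one such layer on each axis. Tensor interpolation bounds $|P(u)|$ by the sum of $|P|$ over the $m^d$ points of their product. Hence $|P|\ge|P(u)|/m^d$ on at least a fraction $m^{-d}$ of the product of the peeled sets. The $q^d$ products of windows, which we call boxes, hold equally many of these points. So at least $q^d/m^d$ boxes contain a point where $|P|\ge|P(u)|/m^d$.

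We finish with a crossing argument, in the spirit of the homogeneous-box theorems for semialgebraic relations [2]. Choose $b'\in(b/m^d,|P(u)|/m^d)$ such that $Z=\{P^2=b'^2\}$ contains no vertex of a box. If a box meets $Z$, take a face of least dimension that meets $Z$. This face has positive dimension and its relative boundary misses $Z$. It therefore contains a whole connected component of the intersection of $Z$ with its affine hull.

There are at most $d(2q+1)^{d-1}$ such affine hulls. By Milnor's theorem [19], an algebraic set of degree at most $D$ in $\mathbb R^k$ has at most $D(2D-1)^{k-1}$ components. Since the boxes are disjoint, at most $C(m,d)q^{d-1}$ of them meet $Z$. Take $q>m^dC(m,d)$. Then some box misses $Z$ and contains a point where $|P|>b'$. By connectedness, this box has the required property. ∎

**• Discretization.** Since $s>d/2$, the Besov embedding theorem [20] gives $\kappa>0$ such that $|h(u)-h(v)|\le C|u-v|^\kappa$ throughout $\mathcal A^s(R)$. Put $\zeta=n^{-2/\kappa}$, and replace $W_l(x)$ by the strictly increasing map $(1-\zeta)W_l(x)+\zeta x$. This changes $f$ uniformly by $O(n^{-2})$. We undo the change at the end.

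Choose a power of two $N\le n^C$ such that $N\ge n^2/\zeta$, and $N\ge n^22^J$ for every level $J$ that Lemma 4.2 allows when $\eta\ge1/(4m^dn)$. Let $\Gamma=\{0,1/N,\dots,(N-1)/N\}$.

Each $W_l$ increases by more than $\zeta$ on at most $1/\zeta$ lattice intervals. So $f$ oscillates by $O(n^{-2})$ on all lattice cubes, except for some of total volume at most $d/n^2$. It follows that
$$N^{-d}\sum_{x\in\Gamma^d}f(x)^2\ge\|f\|^2-Cn^{-2}.$$

**• Choice of an amplitude and a level.** In (6), the terms with $b<1/n$ contribute $O(n^{-2})$. There are $O(\log n)$ other values of $b$. For each of them, with $\eta=b/(4m^d)$, the partition $\mathcal P(\eta)$ has $O(\log n)$ levels. Hence there are $b\ge1/n$ and $J$ such that the set
$$F=\{x\in\Gamma^d:\ |f(x)|>b,\ W(x)\text{ lies in a cube of }\mathcal P(\eta)\text{ of side }2^{-J}\}$$
satisfies
$$b^2|F|\ge cN^d\|f\|^2/\log^2n.\tag{9}$$

**• Choice of the depths.** For each axis $l$ and each dyadic interval $D$ of length $2^{-J}$, peel the set $W_l(\Gamma)\cap D$. This assigns a depth to every coordinate of every lattice point.

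At most $2qmd\,2^JN^{d-1}\le CN^d/n^2$ lattice points have a coordinate of depth at most $2q$. By (9) and $\|f\|^2\ge c/n$, this is less than $|F|/2$ for large $n$. Classify the other points of $F$ by the powers of two $t_l\ge2q$ for which the $l$-th depth lies in $(t_l,2t_l]$. Some class $(t_1,\dots,t_d)$ contains at least $c|F|/\log^dn$ points.

Let $B$ be the number of cubes of $\mathcal P(\eta)$ that contain the image of a point in this class. One cube contains at most $\prod_lmt_l$ such images. Together with (9) and Lemma 4.2, this gives
$$B\eta^2\prod_l\frac{t_l}N\ge\frac{c\|f\|^2}{(\log n)^{d+2}},\qquad B\eta^2\le C2^{J(d-2s)}.\tag{10}$$

**• Conclusion.** A window of order $t_l$ contains the images of at least $t_l/q\ge2$ lattice points. By monotonicity, its preimage under $W_l$ contains a closed interval of length $t_l/(2qN)$. It therefore contains a dyadic interval of length
$$2^{-j_l}=t_l/(4qN).$$
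Select one such interval for every window of order $t_l$ on axis $l$. There are at most $K:=q2^J$ of them, so their products form a $K$-block $S$ of $\mathcal D_{\mathbf j}$. Given $W$, this block depends only on $(J,t_1,\dots,t_d)$, which takes at most $C(\log n)^{d+1}$ values.

In each of the $B$ cubes, the approximating polynomial exceeds $b/2$ in absolute value at a point whose depths exceed $t_1,\dots,t_d$. By Lemma 4.3, it has constant sign and absolute value greater than $2\eta$ on a product of windows inside that cube. On the corresponding cell of $S$, either $f>\eta$ or $f<-\eta$. Different cubes give different cells.

Since $\eta\ge c/n$, the original function satisfies the same inequalities with $a=\eta/2$ in place of $\eta$. Now (10) gives (1). ∎
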